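\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Sig}{\ensuremath{\Sigma^{\mathrm p}_2}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Vh}{\widehat V}
\newcommand{\Uh}{\widehat U}
\newcommand{\Gh}{\widehat G}
\newcommand{\Jh}{\widehat J}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\best}{best}
\DeclareMathOperator{\worst}{worst}
\newcommand{\probdef}[3]{\begin{center}\fbox{\parbox{.9\linewidth}{#1\\[2pt]
\emph{Instance:} #2\\[2pt]\emph{Question:} #3}}\end{center}}

\title{A Complexity Dichotomy for Manipulation, Bribery and Control\\
of the Kemeny Procedure in Judgment Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

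\begin{document}
\maketitle

\begin{abstract}
De Haan showed that manipulation, bribery and control (by adding or deleting issues) of the Kemeny judgment aggregation procedure are \Sig-complete when the integrity constraint is an arbitrary propositional formula. We determine, for every finite Boolean constraint language, whether this hardness persists. If all relations of the language are definable in 2CNF, then manipulation and control are in P and bribery is in NP. For every other language, all three remain \Sig-complete, already for three individuals and without constants or auxiliary variables in the constraint. For example, conjunctions of rules $x\wedge y\to z$ suffice, and so do conjunctions of equations $x\oplus y\oplus z=0$. Preferences in manipulation and bribery are given by weighted Hamming distances, and hardness of manipulation holds for the unweighted distance.
\end{abstract}

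\section{Introduction}

In judgment aggregation, a group decides on yes/no issues that are tied together by an integrity constraint. The Kemeny procedure selects the feasible opinions whose total Hamming distance to the individual opinions is smallest. It is open to strategic behavior: an individual may lie (\emph{manipulation}), an outsider may pay individuals to lie (\emph{bribery}), and a chair may choose which issues are put to the group (\emph{control}).

De Haan~\cite{dH16} proved that recognizing an opportunity for any of these is \Sig-complete. His reductions place an arbitrary propositional formula inside the integrity constraint, and add special disjuncts to make the individual opinions feasible. Constraints in applications tend to be much simpler, such as lists of rules or of forbidden combinations. He therefore asked whether the hardness survives when the logical language is restricted.

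\paragraph{Contributions}
We answer this question for all constraint languages in the sense of Schaefer~\cite{Sch78}. Fix a finite set $\Lambda$ of Boolean relations, and require the integrity constraint to be a conjunction of relations from $\Lambda$ applied to issues. Call $\Lambda$ \emph{Krom} if each of its relations is definable in 2CNF. Table~\ref{tab:results} gives our classification. It covers all the problems in the three main theorems of~\cite{dH16}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& $\Lambda$ Krom & $\Lambda$ not Krom\\
\midrule
Manipulation (all five modes) & in P & \Sig-complete\\
Bribery: optimistic, pessimistic, superoptimistic & in P & \Sig-complete\\
Bribery: safe & in NP, quasi-polynomial & \Sig-complete\\
Bribery: cautious & NP-complete & \Sig-complete\\
Control by adding or deleting issues & in P & \Sig-complete\\
\bottomrule
\end{tabular}
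\caption{The results of Theorems~\ref{thm:man}, \ref{thm:bri} and~\ref{thm:con}.}
\label{tab:results}
\end{table}

So any single relation on which majority voting can be inconsistent yields the full complexity of the unrestricted problems. Examples are
\[
\neg x\vee\neg y\vee\neg z,\qquad x\wedge y\to z,\qquad z\leftrightarrow x\wedge y,\qquad x\oplus y\oplus z=0,
\]
for each of which consistency of partial opinions is decidable in polynomial time. Our hardness results keep the additional restrictions stated in the theorems of~\cite{dH16}: unweighted Hamming distance for manipulation, and no protected issues for control. Like the reductions there, they use three individuals and, for bribery, a single bribe.

The main obstacle is that the language may be unable to express even that two issues are equal, while the individual opinions must themselves be feasible. We therefore let the minimization in the Kemeny procedure enforce the structure that the constraint cannot express. We arrange that, on each local constraint, the three individual opinions are almost tied. One individual can then lock a local decision by siding with one of the other two, and choosing what to lock corresponds to an existential quantifier.

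\paragraph{Worst-case Complexity}
Our lower bounds concern the worst case. They restrict which relations occur in the constraint, but not the pattern in which these are applied. They do not show that strategic behavior is hard on typical instances.

\paragraph{Related Work}
The closest work is~\cite{dH16}. Conati, Niskanen, de Haan and J\"arvisalo~\cite{CNHJ24} obtained second-level completeness results for manipulation and bribery under further procedures. For the different problem of computing Kemeny outcomes, de Haan~\cite{dH18} proved tractability for 2CNF constraints and $\Theta^{\mathrm p}_2$-hardness for definite Horn constraints. Bredereck and Luo~\cite{BL24} studied manipulation and bribery with restricted formulas for premise-based procedures, where the problems lie in NP. Consistency and strategy-proofness of majority voting on 2CNF domains are well known~\cite{GE13,NP07}, and our upper bounds rest on them. We know of no earlier classification of strategic behavior for the Kemeny procedure by constraint language.

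For Kemeny \emph{rank} aggregation, \Sig-completeness results for control appear in~\cite{FH21,FHHN19}, and computing outcomes is hard for three voters~\cite{Mad26,Pet26}. From Fitzsimmons and Hemaspaandra~\cite{FH21} we borrow the observation that a manipulator may as well report the outcome they aim for.

\paragraph{Outline}
Section~\ref{sec:pre} fixes definitions, and Section~\ref{sec:tools} develops the construction shared by our reductions. Sections~\ref{sec:man}, \ref{sec:bri} and~\ref{sec:con} treat manipulation, bribery and control. Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Complexity Theory}

The class \Sig{} equals $\mathrm{NP}^{\mathrm{NP}}$. Hardness refers to polynomial-time many-one reductions. It is \Sig-complete to decide the truth of a formula
\[
\varphi=\exists \xi_1\dots\exists\xi_n\,\forall\eta_1\dots\forall\eta_{n'}.\ \psi
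\]
with $\psi$ quantifier-free~\cite{Sto76,Wra76}. Throughout, $\varphi$ denotes such a formula, padded so that $n\ge3$.

\subsection{Judgment Aggregation}

We use the constraint-based framework. There is a finite set $\I$ of propositional variables, the \emph{issues}, and a formula $\Gamma$ over $\I$, the \emph{integrity constraint}. A \emph{ballot} is an assignment to $\I$, and it is \emph{rational} if it satisfies $\Gamma$. A \emph{profile} is a sequence $\rr=(r_1,\dots,r_p)$ of rational ballots. For $w:\I\to\mathbb N$, let $d(r,r',w)$ be the total weight of the issues on which $r$ and $r'$ differ. We write $d(r,r')$ if all weights are~$1$. The (Kemeny) \emph{outcomes} of $\rr$ are the rational ballots $r$ that minimize $\sum_i d(r,r_i)$. This is also the special case of the formula-based framework in which the agenda consists of literals, so our hardness results apply there too.

An agent with ideal ballot $r_0$ and weights $w$ evaluates an outcome $r$ by $d(r,r_0,w)$. Let $\best(\rr)$ and $\worst(\rr)$ be the minimum and the maximum of this value over the outcomes of $\rr$. The five notions of success from~\cite{dH16}, which we call \emph{modes}, are as follows. A profile $\rr'$ \emph{improves on} $\rr$ if:
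\begin{center}
\begin{tabular}{ll}
cautious: & $\worst(\rr')<\best(\rr)$;\\
optimistic: & $\best(\rr')<\best(\rr)$;\\
pessimistic: & $\worst(\rr')<\worst(\rr)$;\\
superoptimistic: & $\best(\rr')<\worst(\rr)$;\\
safe (superoptimistic): & $\worst(\rr')\le\best(\rr)$ and $\best(\rr')<\worst(\rr)$.
\end{tabular}
\end{center}
The cautious condition implies all the others, and each condition implies the superoptimistic one.

\subsection{Constraint Languages}

A \emph{constraint language} is a finite set $\Lambda$ of Boolean relations. A \emph{$\Lambda$-formula} is a possibly empty conjunction of atoms $R(z_1,\dots,z_k)$, where $R\in\Lambda$ and the $z_j$ are issues, not necessarily distinct. No constants, negations, equalities or quantifiers are allowed.

A Boolean relation is definable in 2CNF if and only if it is closed under the coordinatewise majority of three tuples~\cite{Sch78}. We call $\Lambda$ \emph{Krom} if all its relations have this property. In that case $\Lambda$-formulas can be rewritten in 2CNF in polynomial time.

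For a ballot $a$, let $\maj(\rr;a)$ be the issuewise majority of $\rr$, with ties broken as in $a$. The next lemma is standard (see, e.g.,~\cite[Theorem~3]{dH18}).

\begin{lemma}\label{lem:krom}
Suppose that the set of rational ballots is definable in 2CNF. Then $\maj(\rr;a)$ is an outcome for every rational $a$, and the outcomes are exactly the rational ballots that agree with all strict majorities.
\end{lemma}
\begin{proof}
Suppose that $\maj(\rr;a)$ falsifies a clause $\ell\vee\ell'$. Each of the two literals is then accepted by at most half of the individuals, while everyone accepts one of them. So both are tied, and $a$ falsifies the clause, a contradiction. Hence $\maj(\rr;a)$ is rational. It minimizes the number of disagreements on every issue separately, so a rational ballot is an outcome if and only if it does the same.
\end{proof}

\section{Tools for the Hardness Proofs}\label{sec:tools}

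Our reductions pass through a covering problem. We first show that every non-Krom language can simulate this problem, and then we encode $\varphi$ in it.

\subsection{Covers}

A \emph{system} consists of disjoint vertex sets $V_1,V_2,V_3$, positive integer vertex weights $\omega$ given in unary, and a set of \emph{triples}, each having one vertex in each $V_i$. The vertices of $V_i$ have \emph{color}~$i$. Functions on vertices are extended to sets by summation. The \emph{label} of a triple $e$ under a vertex set $x$ is the set of colors occurring in $x\cap e$.

A \emph{type} is a family $T$ of nonempty subsets of $\{1,2,3\}$ that contains the three singletons. A \emph{$T$-cover} is a vertex set under which all labels belong to $T$. It is \emph{exact} if all labels are singletons. For example, each $V_i$ is an exact $T$-cover. Define
\[
C_i(x,y)=2\,\omega(y\cap V_i)+\omega(x\sd y).
\]
This will be the Kemeny score of $y$ when individual $i$ reports $x$, up to scaling and an additive constant. A $T$-cover $x$ is \emph{$i$-stable} if $C_i(x,x)\le C_i(x,y)$ for all $T$-covers $y$.

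We say that $y$ arises from $x$ by an \emph{$i$-exchange} if only vertices of color $i$ are removed and only vertices of other colors are added. In that case
\begin{equation}\label{eq:exchange}
C_i(x,y)-C_i(x,x)=\omega(y)-\omega(x).
\end{equation}
So no $i$-exchange turns an $i$-stable $T$-cover into a lighter $T$-cover. In particular:
\begin{itemize}
\item[($*$)] If the color-1 vertex of a triple lies in no other triple, then the label of that triple under a 1-stable $T$-cover is neither $\{1,2\}$ nor $\{1,3\}$.
\end{itemize}

\subsection{From Covers to Ballots}

We represent each vertex $v$ by a \emph{block} $B_v$ of $2\omega(v)$ issues, and write $B(x)=\bigcup_{v\in x}B_v$. There will be further issues, called \emph{anchors}. Every issue gets a \emph{default} truth value, and we identify a ballot with the set of issues on which it deviates from the default. The \emph{sincere profile} is
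\[
\rr=(B(V_1),B(V_2),B(V_3)).
\]
For $\I''\subseteq\I$, the \emph{outcomes on $\I''$} are the restrictions to $\I''$ of those models of $\Gamma$ that minimize the total distance to the profile, counted on $\I''$ only.

\begin{lemma}\label{lem:enc}
Let $R$ be a relation that is not closed under majority. There is a type $T$ such that, for any system, one can compute in polynomial time anchors, defaults and an $\{R\}$-formula $\Gamma$ with the following properties.
\begin{enumerate}
\item[(1)] $B(x)$ is rational for every $T$-cover $x$.
\item[(2)] If $r_i$ is replaced by $B(x)$ for a $T$-cover $x$, then the outcomes are the ballots $B(y)$ where $y$ is a $T$-cover minimizing $C_i(x,y)$.
\item[(3)] If $r_i$ is replaced by any rational ballot and $X$ is an outcome, then there is an $i$-stable $T$-cover $x$ such that $B(x)\subseteq X$ and $X\setminus B(x)$ is disjoint from $B(V_i)$.
\item[(4)] If $\I''$ contains all anchors, then the outcomes of $\rr$ on $\I''$ are the sets $B(y)\cap\I''$ where $y$ is a $T$-cover minimizing $|B(y)\cap\I''|$. In particular, the outcomes of $\rr$ correspond to the lightest $T$-covers.
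\end{enumerate}
\end{lemma}

The statement is symmetric in the colors, so we may permute the colors in $T$.

\begin{proof}
\emph{Step 1: a formula with constants.} We first build a formula $\Gamma'$ on the blocks whose atoms may contain the constants $0$ and $1$. The substitutions are in the style of~\cite{Sch78}.

Take $u^1,u^2,u^3\in R$ whose majority $m$ is not in $R$. A position $j$ belongs to \emph{class $i$} if $u^i_j\ne m_j$. The three classes are disjoint. For $K\subseteq\{1,2,3\}$, let $m^K$ be $m$ with the classes in $K$ flipped. Then $T=\{K:m^K\in R\}$ is a type. An \emph{atom for a triple} $(v_1,v_2,v_3)$ has, at each position $j$ of class $i$, an issue of $B_{v_i}$ with default $m_j$, and at each remaining position $j$ the constant $m_j$. A ballot $B(x)$ satisfies such an atom if and only if the label of the triple under $x$ is in $T$.

We distinguish three cases. In the last two we first modify $u^1,u^2,u^3$, and then define $m$, the classes and $T$ from the modified tuples. If $R$ is closed under coordinatewise $\vee$ but not under $\wedge$, we use Cases B and C with $0$ and $1$ interchanged.

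\emph{Case A: $R$ is closed under neither $\wedge$ nor $\vee$.} Take $u,u'\in R$ with $u\wedge u'\notin R$. Form an atom with a variable $z$ at the positions where $u>u'$, a variable $z'$ where $u<u'$, and the common value elsewhere. It is true for $(z,z')=(1,0)$ and $(0,1)$, and false for $(0,0)$. A pair violating closure under $\vee$ likewise gives an atom that is true for $(1,0)$ and $(0,1)$ and false for $(1,1)$. Together the two atoms express $z\ne z'$. Give half of each block default $0$ and the other half default $1$, and impose $z\neq z'$ on any two issues of a block with different defaults. Add one atom for each triple.

\emph{Case B: $R$ is closed under $\wedge$, and $u^i\wedge m\notin R$ for some $i$, say $i=1$.} Replace the tuples by $u^1$, $u^1\wedge u^2$ and $u^1\wedge u^3$. Their majority is $u^1\wedge(u^2\vee u^3)=u^1\wedge m\notin R$. After this replacement we have $u^2,u^3\le m\le u^1$. So we can give default $0$ to $B(V_1)$ and default $1$ to $B(V_2\cup V_3)$, and add one atom for each triple. Next, form an atom with $z$ where $u^2<m$, with $z'$ where $m<u^1$, and with the value of $m$ elsewhere. It is true for $(0,0)$ and $(1,1)$, and false for $(1,0)$. Together with its mirror image it expresses $z=z'$. Impose this on any two issues of a block.

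\emph{Case C: $R$ is closed under $\wedge$, and $u^i\wedge m\in R$ for all $i$.} Replace each $u^i$ by $u^i\wedge m$. The majority is still $m$. Now $m^K=\bigwedge_{i\in K}u^i$ for nonempty $K$, so $T$ consists of all nonempty sets. Give all block issues default $1$. For each triple and each choice of one issue from each of its three blocks, add the corresponding atom. These atoms together say that at least one of the three blocks deviates entirely.

For a set $X$ of block issues, let $\rho(X)=\{v:B_v\subseteq X\}$. In Cases A and B, the models of $\Gamma'$ are exactly the sets $B(x)$ for $T$-covers $x$. In Case C, they are exactly the sets $X$ for which $\rho(X)$ is a $T$-cover, and every superset of a model is a model.

\smallskip
\emph{Step 2: removing the constants.} Let $P$ be the number of block issues. Introduce $3P+1$ pairs of anchors, each pair having defaults $0$ and $1$. For each pair, take a copy of $\Gamma'$ on the same block issues in which this pair replaces the constants. Let $\Gamma$ be the conjunction of the copies. The models of $\Gamma$ in which no anchor deviates are the models of $\Gamma'$. This gives (1).

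In each of (2)--(4), at least two of the three ballots are sincere, so a deviating anchor increases the total distance by at least $1$. We claim that no anchor deviates in an optimal model. If some pair has both its default values, then the block issues satisfy $\Gamma'$, and all anchors can be reset. Otherwise at least $3P+1$ anchors deviate. Moving to a sincere ballot then gains at least $3P+1$ on the anchors and loses at most $3P$ on the blocks. This proves the claim, and from now on we consider only models of $\Gamma'$.

\smallskip
\emph{Step 3: the outcomes.} The total distance from a model $Y$ to the two sincere ballots other than $r_i$ is
\[
D(Y)=\text{const}+2\,|Y\cap B(V_i)|.
\]
In (2), the total distance of $B(y)$ is therefore $\text{const}+2C_i(x,y)$. Other models exist only in Case C, and they contain a nonempty proper part of some block. Both filling and emptying that block give models. As all issues of the block have the same strict majority, one of these changes lowers the distance. This proves (2).

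In (4), the total distance of a model $Y$ is $\text{const}+|Y\cap\I''|$. Since $B(\rho(Y))\subseteq Y$ is also a model, (4) follows.

In (3), let $Z$ be the reported ballot. For every model $Y$ we have $D(X)+d(X,Z)\le D(Y)+d(Y,Z)$. By the triangle inequality,
\begin{equation}\label{eq:stable}
2\,|X\cap B(V_i)|\le 2\,|Y\cap B(V_i)|+|X\sd Y|.
\end{equation}
Let $x=\rho(X)$ and $Q=X\setminus B(x)$. The set $Q$ is empty except possibly in Case C. Applying \eqref{eq:stable} to the model $Y=X\setminus(Q\cap B(V_i))$ shows that $Q\cap B(V_i)=\emptyset$. For any $T$-cover $y$, the set $Y=B(y)\cup Q$ is a model with $X\sd Y\subseteq B(x\sd y)$. So \eqref{eq:stable} gives $C_i(x,x)\le C_i(x,y)$.
\end{proof}

\subsection{From Quantified Formulas to Covers}

We first turn $\varphi$ into a question about blocking independent sets. The construction adapts the usual reduction from satisfiability to clique~\cite{Kar72}. Second-level node deletion problems of this kind go back to Rutenburg~\cite{Rut94}.

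\paragraph{The formula}
For $1\le i\le n$, take a positive literal $\ell_{i,0}$ and a negative literal $\ell_{i,1}$, over $2n$ distinct fresh variables. Let
\[
\chi=\bigvee_i(\ell_{i,0}\wedge\ell_{i,1})\ \vee\ \Bigl(\neg\psi\wedge\bigwedge_i\bigl((\xi_i\to\ell_{i,0})\wedge(\neg\xi_i\to\ell_{i,1})\bigr)\Bigr).
\]
The Tseitin transformation gives a CNF with at most three literals per clause whose models project onto those of $\chi$. Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ whose literals have the same sign by $(\lambda_1\vee\lambda_2\vee\neg\lambda)\wedge(\lambda\vee\lambda_3)$, where $\lambda$ is a fresh literal of that sign. Let the resulting formula $\chi'$ have $\nu$ variables and $\nu'$ clauses.

\paragraph{The graph}
We define a properly 3-colored graph $G$. Its \emph{core} consists of:
\begin{itemize}
\item two adjacent \emph{literal vertices} for each variable of $\chi'$, the positive one of color 2 and the negative one of color 3;
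\item a clique for each clause, with one vertex for each literal occurrence, which is also adjacent to the literal vertex of the complementary literal;
\item a vertex $t$ of color 3.
\end{itemize}
In each clause, one occurrence gets color 1. In a clause of size three it is chosen so that the other two have opposite signs. The remaining occurrences get color 2 if positive and color 3 if negative. The literal vertices of $\ell_{i,0}$ and $\ell_{i,1}$ are called \emph{ports}, and they form the $i$th \emph{pair}.

Outside the core, add a vertex $s$ of color 1 adjacent to all core vertices of colors 2 and 3. Attach a leaf $a_q$ of color 1 to each port $q$, and a leaf $b$ of color 2 to $t$. Define \emph{profits} by
\[
\pi(s)=2\nu+1,\qquad \pi(b)=-1,\qquad \pi(q)=3\ \text{ and }\ \pi(a_q)=1\ \text{ for ports } q,
\]
and $\pi(v)=2$ for all other core vertices. Let $U$ be the set of vertices of color 1.

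\begin{lemma}\label{lem:graph}
The graph $G$ has the following properties.
\begin{enumerate}
\item[(1)] Every independent set has profit at most $\pi(U)+1$. Among the independent sets containing $b$, the set $U\cup\{b\}$ is the unique most profitable one.
\item[(2)] If $\varphi$ is true, there is a set $S$ consisting of one port from each pair such that $\pi(J)<\pi(U)$ for every independent set $J\ne U$ disjoint from $S$.
\item[(3)] If $\varphi$ is false and $S$ is any set of at most $n$ ports, there is an independent set $J$ disjoint from $S$ such that $\pi(J)>\pi(U)$ and $a_q\in J$ for every port $q\notin J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\pi(U)=2(\nu+\nu')+2n+1$. An independent set containing $s$ is a subset of $U\cup\{b\}$, and all vertices of $U$ have positive profit. An independent set that omits $s$ and has $h$ core vertices has profit at most $2h+2n$. The core is partitioned into $\nu+\nu'+1$ cliques, so $h\le\nu+\nu'+1$. If equality holds, then the set contains $t$ and its literal vertices form a model of $\chi'$. Conversely, every model of $\chi'$ arises from an independent set of $\nu+\nu'+1$ core vertices.

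An independent set that contains $b$ and omits $s$ also omits $t$, so its profit is at most $\pi(U)-2$. Together with the above, this gives (1).

For (2), let $\alpha$ be an assignment to the $\xi_i$ witnessing $\varphi$, and let $S$ consist of the ports of the literals $\ell_{i,\alpha(\xi_i)}$. If these literals are false, then the first part of $\chi$ fails, and the second part requires both $\alpha$ and $\neg\psi$. So no model of $\chi'$ falsifies them all. Hence an independent set avoiding $S$ and $s$ has $h\le\nu+\nu'$ and profit below $\pi(U)$.

For (3), we claim that some model of $\chi$ falsifies all literals in $S$. If $S$ misses a pair, use the first part of $\chi$. Otherwise $S$ corresponds to an assignment $\alpha$ as above. Extend $\alpha$ so that $\psi$ is false, and make the port literals outside $S$ true. This proves the claim. Take a corresponding independent set of $\nu+\nu'+1$ core vertices, and add $a_q$ for each port $q$ outside it. The profit is $\pi(U)+1$.
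\end{proof}

\paragraph{The system}
Extend each edge $e$ of $G$ to a triple $\hat e$ by adding a new vertex $\sigma_e$ of the missing color. Call the resulting system $\Gh$ and its vertex set $\Vh$. We write $\sigma_q$ and $\sigma_b$ for the vertices added to the edges $qa_q$ and $tb$. Put $\mu_e=1$ for the edges $qa_q$, put $\mu_e=n$ for the edge $tb$, and put $\mu_e=2n+2$ for all other edges, whose triples we call \emph{heavy}. With $\Pi=\sum_v|\pi(v)|$ and $M=3\Pi+1$, the weights are
\[
\omega(\sigma_e)=M\mu_e,\qquad \omega(v)=M\sum_{e\ni v}\mu_e-\pi(v)\quad\text{for vertices $v$ of $G$}.
\]
They are positive and polynomially bounded. Setting $\pi(\sigma_e)=0$, we have $\omega(y)=M\sum_e\mu_e|y\cap\hat e|-\pi(y)$ for all $y\subseteq\Vh$.

The exact covers of $\Gh$ are the sets $\Jh=J\cup\{\sigma_e:e\cap J=\emptyset\}$ with $J$ independent in $G$. The set $\Uh$ consists of all color-1 vertices of $\Vh$. Since $M>\Pi$, for every type $T$:
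\begin{equation}\label{eq:weights}
\omega(\Jh)=\omega(\Uh)+\pi(U)-\pi(J),\ \text{ and non-exact $T$-covers weigh more than all exact ones.}
\end{equation}
For a set $S$ of ports, let $x_S$ be the exact cover obtained from $\Uh$ by replacing $a_q$ with $\sigma_q$ for all $q\in S$.

\paragraph{Switches}
To fix the sincere outcome, we attach a small gadget at $b$. A \emph{switch} for $T$ is a set of triples on $b$ and some new weighted vertices, together with two sets $Z_{\mathrm{old}},Z_{\mathrm{new}}$ of new vertices, such that:
\begin{itemize}
\item $Z_{\mathrm{old}}\cup\{b\}$ is the unique lightest $T$-cover of the switch that contains $b$;
\item every $T$-cover of the switch that omits $b$ weighs at least $\omega(Z_{\mathrm{old}})+3$;
\item $Z_{\mathrm{new}}$ is a $T$-cover of the switch and has no vertex of color 1.
\end{itemize}
Attaching a switch does not change the weight of $b$.

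\begin{lemma}\label{lem:main}
Let $T$ be a type, and consider $\Gh$ together with a switch for $T$.
\begin{enumerate}
\item[(1)] The unique lightest $T$-cover is $x_{\mathrm{old}}=(\Uh\setminus\{\sigma_b\})\cup\{b\}\cup Z_{\mathrm{old}}$.
\item[(2)] If $\varphi$ is true, there is a set $S$ of $n$ ports such that $x=x_S\cup Z_{\mathrm{new}}$ is the unique $T$-cover minimizing $C_1(x,\cdot)$.
\item[(3)] If $\varphi$ is false, no 1-stable $T$-cover $x$ satisfies $x\cap\Vh=x_S$ with $|S|\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By \eqref{eq:weights} and Lemma~\ref{lem:graph}(1), $x_{\mathrm{old}}$ is the unique lightest $T$-cover containing $b$. It weighs $\omega(\Uh)+1+\omega(Z_{\mathrm{old}})$. A $T$-cover omitting $b$ weighs at least $\omega(\Uh)-1+\omega(Z_{\mathrm{old}})+3$, which is more.

(2) Take $S$ from Lemma~\ref{lem:graph}(2), and let $y$ be a $T$-cover. The new vertices of the switch contribute $0$ to $C_1(x,y)$ if $y$ agrees with $Z_{\mathrm{new}}$ on them, and a positive amount otherwise. So it suffices to show that $x_S$ is the unique minimizer of $C_1(x_S,\cdot)$ in $\Gh$. There we have
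\[
C_1(x_S,y)=M\sum_e\mu_e\kappa_e(y)-\bigl(2\pi(y\cap V_1)+\pi(x_S\sd y)\bigr),
\]
where $\kappa_e(y)=2|y\cap\hat e\cap V_1|+|(x_S\sd y)\cap\hat e|$. The term in parentheses varies by at most $3\Pi<M$ as $y$ varies. If $e=qa_q$ with $q\in S$, then $\kappa_e(y)\ge0$, with equality exactly when $y$ agrees with $x_S$ on $\hat e$. Every other triple has label $\{1\}$ under $x_S$, and there $\kappa_e(y)=|y\cap\hat e|+1\ge2$.

The cover $x_S$ attains all these lower bounds. Hence so does every minimizer $y$. Thus $y=\Jh$ for an independent set $J$ with $q,a_q\notin J$ for all $q\in S$. Such a cover arises from $x_S$ by a 1-exchange. By \eqref{eq:exchange} and \eqref{eq:weights},
\[
C_1(x_S,y)-C_1(x_S,x_S)=\pi(U)-\pi\bigl(J\cup\{a_q:q\in S\}\bigr).
\]
The last set is independent and disjoint from $S$. By the choice of $S$, the difference is positive unless this set is $U$, that is, unless $y=x_S$.

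(3) Let $x$ be a $T$-cover with $x\cap\Vh=x_S$ and $|S|\le n$. Take $J$ from Lemma~\ref{lem:graph}(3), and let $J'=J\setminus\{a_q:q\in S\}$. By Lemma~\ref{lem:graph}(1), $b\notin J$. So $\widehat{J'}\cup(x\setminus\Vh)$ is a $T$-cover. It arises from $x$ by a 1-exchange, and it is lighter by $\pi(J)-\pi(U)>0$. Hence $x$ is not 1-stable.
\end{proof}

\section{Manipulation}\label{sec:man}

The manipulator is individual 1, whose ideal ballot is $r_0=r_1$. Each of the five modes gives one version of the following problem.

\probdef{\textsc{Manipulation}$(\Lambda)$}
{Issues $\I$, a $\Lambda$-formula $\Gamma$, weights $w:\I\to\mathbb N$, and a profile $\rr$.}
{Can $r_1$ be replaced by a rational ballot so that the resulting profile improves on $\rr$?}

\subsection{Complexity Results}

\begin{theorem}\label{thm:man}
Let $\Lambda$ be a constraint language, and fix any of the five modes.
\begin{itemize}
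\item If $\Lambda$ is Krom, then \textsc{Manipulation}$(\Lambda)$ is in \textup{P}.
\item Otherwise it is \Sig-complete, even for three individuals and the unweighted Hamming distance.
\end{itemize}
\end{theorem}

Membership in \Sig{} holds for arbitrary constraints~\cite{dH16}: guess the new profile, and compute the optimal total distance and then $\best$ and $\worst$ for both profiles by binary search with an NP oracle. Propositions~\ref{prop:man-easy} and~\ref{prop:man-hard} supply the rest.

\begin{proposition}\label{prop:man-easy}
Let $\Lambda$ be Krom. Superoptimistic manipulation is possible if and only if some issue of positive weight is tied. In the other four modes, manipulation is never possible.
\end{proposition}
\begin{proof}
Let $\rr'$ arise by replacing $r_1$. On no issue does the number of individuals who disagree with $r_1$ decrease. By Lemma~\ref{lem:krom}, $\best$ is the weight of the issues with a strict majority against $r_1$, so $\best(\rr')\ge\best(\rr)$. If $o$ is an outcome of $\rr$, then the outcome $\maj(\rr';o)$ disagrees with $r_1$ wherever $o$ does. So $\worst(\rr')\ge\worst(\rr)$.

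These inequalities exclude the cautious, optimistic and pessimistic conditions. The first half of the safe condition would give $\worst(\rr)\le\worst(\rr')\le\best(\rr)\le\best(\rr')$, contradicting the second half.

The superoptimistic condition can be met if and only if $\best(\rr)<\worst(\rr)$, in which case the sincere report meets it. This requires a tied issue of positive weight. Conversely, if $r_i$ disagrees with $r_1$ on such an issue, then $\maj(\rr;r_i)$ is strictly worse than $\maj(\rr;r_1)$.
\end{proof}

\begin{proposition}\label{prop:man-hard}
If $\Lambda$ is not Krom, then \textsc{Manipulation}$(\Lambda)$ is \Sig-hard in every mode, for three individuals and the unweighted Hamming distance.
\end{proposition}
\begin{proof}
Take $R\in\Lambda$ not closed under majority, with its type $T$ from Lemma~\ref{lem:enc}. Given $\varphi$, attach to $\Gh$ the single triple $(g_1,b,f_3)$, where subscripts indicate colors, $\omega(f_3)=3$ and $\omega(g_1)=\omega(\Vh)+4$. This is a switch with $Z_{\mathrm{old}}=\emptyset$ and $Z_{\mathrm{new}}=\{f_3\}$. The instance consists of the formula and the sincere profile from Lemma~\ref{lem:enc}, with all issue weights equal to~$1$.

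Let $\delta(x)=\omega(x\sd V_1)-\omega(g_1)$, so that $d(B(x),r_1)=2\delta(x)+2\omega(g_1)$. By Lemmas~\ref{lem:enc}(4) and~\ref{lem:main}(1), the only sincere outcome is $B(x_{\mathrm{old}})$, and
\[
\delta(x_{\mathrm{old}})=\omega(b)+\omega(\sigma_b)=2Mn+1.
\]
We show that cautious manipulation is possible if $\varphi$ is true, and that $\varphi$ is true if superoptimistic manipulation is possible. This covers all five modes.

$(\Rightarrow)$ Let $\varphi$ be true, and take $x=x_S\cup\{f_3\}$ from Lemma~\ref{lem:main}(2). If individual 1 reports $B(x)$, then $B(x)$ is the only outcome, by Lemma~\ref{lem:enc}(2). As $n\ge3$, we have $\delta(x)=n(2M-1)+3\le 2Mn$. So the manipulation is a cautious improvement.

$(\Leftarrow)$ Suppose that some report yields an outcome $X$ that is closer to $r_1$ than $B(x_{\mathrm{old}})$ is. Lemma~\ref{lem:enc}(3) gives a 1-stable $T$-cover $x$ with $d(B(x),r_1)\le d(X,r_1)$. Hence $\delta(x)\le2Mn$.

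Stability against the cover $V_2$ gives
\[
2\omega(x\cap V_1)\le\omega(x\sd V_2)\le\omega(x\cap V_1)+\omega(V_2\cup V_3),
\]
so $g_1\notin x$. Thus $\delta(x)$ is the weight of the vertices other than $g_1$ on which $x$ and $V_1$ differ. Each vertex of a heavy triple weighs more than $(2n+1)M$, so $x$ agrees with $V_1$ on all heavy triples. In particular, $x$ contains neither $t$ nor any port.

If $b\in x$, then $\sigma_b\notin x$ by ($*$), and so $\delta(x)\ge2Mn+1$. Therefore $b\notin x$ and $\sigma_b\in x$. By ($*$) again, $x$ contains exactly one of $a_q$ and $\sigma_q$ for every port $q$. So $x\cap\Vh=x_S$ for some $S$, and $|S|(2M-1)\le2Mn$. As $M>n+1$, this forces $|S|\le n$. By Lemma~\ref{lem:main}(3), $\varphi$ is true.
\end{proof}

\subsection{Fewer Individuals}

The number three in Theorem~\ref{thm:man} is best possible. With one individual, $\best(\rr)=\worst(\rr)=0$. With two individuals and any $\Gamma$, the outcomes are the rational ballots that agree with both reports wherever these coincide. So $\best(\rr)=0$ and $\worst(\rr)=d(r_1,r_2,w)$, and $r_2$ remains an outcome after any manipulation. Only superoptimistic manipulation can then succeed, and it does so exactly if $d(r_1,r_2,w)>0$.

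\section{Bribery}\label{sec:bri}

A briber has an ideal ballot of their own, and may choose whose ballots to replace. Again there is one problem for each mode.

\probdef{\textsc{Bribery}$(\Lambda)$}
{Issues $\I$, a $\Lambda$-formula $\Gamma$, weights $w:\I\to\mathbb N$, a profile $\rr$, a rational ballot $r_0$, and $k\in\mathbb N$.}
{Can at most $k$ ballots be replaced by rational ballots so that the resulting profile improves on $\rr$?}

\subsection{Complexity Results}

\begin{theorem}\label{thm:bri}
Let $\Lambda$ be a constraint language.
\begin{itemize}
\item If $\Lambda$ is Krom, then \textsc{Bribery}$(\Lambda)$ is in \textup{NP} in all modes. It is in \textup{P} in the optimistic, pessimistic and superoptimistic modes, solvable in time $N^{O(\log N)}$ on inputs of size $N$ in the safe mode, and \textup{NP}-complete in the cautious mode.
\item Otherwise it is \Sig-complete in all five modes, even for three individuals, $k=1$ and polynomially bounded weights.
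\end{itemize}
\end{theorem}

Membership in \Sig{} holds as for manipulation~\cite{dH16}. The other claims are Propositions~\ref{prop:bri-easy}--\ref{prop:bri-hard}.

\begin{proposition}\label{prop:bri-easy}
The upper bounds stated in Theorem~\ref{thm:bri} for Krom languages hold.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:krom} throughout. An individual \emph{opposes} an issue if they disagree with $r_0$ on it. Call an issue of positive weight \emph{lost}, \emph{open} or \emph{won} if it is opposed by more than half, exactly half or fewer than half of the individuals. Then $\best(\rr)$ is the weight of the lost issues. As in Proposition~\ref{prop:man-easy}, $\best(\rr)<\worst(\rr)$ if and only if some issue is open.

\emph{Membership in NP.} It suffices to compute $\worst(\rr)$ in polynomial time. Substitute the strict majority values into the 2CNF form of $\Gamma$. If tied issues remain, then $p$ is even, and $\maj(\rr;r_1)$ and the majority of $(r_2,\dots,r_p)$ are outcomes that are complementary on these issues. Rename literals so that they become the all-$0$ and the all-$1$ assignment. Every remaining clause is then an implication. Maximizing a linear function subject to implications is the maximum closure problem, which is solvable by a minimum cut computation~\cite{Pic76}.

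\emph{Monotonicity.} Suppose that no issue has more opponents in $\rr'$ than in $\rr$. Then $\best(\rr')\le\best(\rr)$. For each outcome $o'$ of $\rr'$, the outcome $\maj(\rr;o')$ disagrees with $r_0$ wherever $o'$ does, so also $\worst(\rr')\le\worst(\rr)$. We may therefore assume that all bribed individuals report $r_0$.

\emph{Optimistic and superoptimistic modes.} Optimistic bribery is possible if and only if some lost issue stops being lost when up to $k$ of its opponents are bribed. This is checked by counting. Superoptimistic bribery is possible if and only if this holds or some issue is open.

\emph{Pessimistic mode.} Suppose first that no issue is open. Turning a lost issue into a won one is then a success. If $\rr'$ does this for no issue, then $\maj(\rr';o)$ is at least as bad as $o$ for every old outcome $o$. So counting again decides the problem.

Now let $j$ be an open issue. If $k\le1$, try all choices. If $k\ge2$, we show that the answer is yes. Let $F$ be the set of all issues that split the individuals into the same two halves as $j$. Bribe one individual from each half. Every new outcome $o'$ agrees with $r_0$ on $F$. So does the old outcome $o=\maj(\rr;o')$, which is at least as bad as $o'$. Overwrite $o$ on $F$ with the ballot of an opponent of $j$. The result is strictly worse than $o$, and it suffices to show that it is rational, since it is then an old outcome. Clauses with both or neither of their variables in $F$ are satisfied. In a clause $\ell\vee\ell'$ where only the variable of $\ell$ is in $F$, the literal $\ell'$ is accepted by the half that rejects $\ell$. It is also accepted by someone else, as its variable is not in $F$. So it has a strict majority, and $o$ satisfies it.

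\emph{Safe mode.} If no issue is open, then $\worst(\rr')\le\worst(\rr)=\best(\rr)$, and the problem coincides with the optimistic one. Otherwise the second half of the safe condition is automatic, and the first half holds once all open issues are won. For any set of open issues, some individual opposes at least half of them. So $\lfloor\log_2|\I|\rfloor+1$ greedy bribes win them all. If $k$ is at least this number, the answer is yes. If not, try all sets of at most $k$ individuals.
\end{proof}

\begin{proposition}\label{prop:bri-np}
Cautious bribery is \textup{NP}-hard even if $\Gamma$ is the empty conjunction.
\end{proposition}
\begin{proof}
We reduce from \textsc{Vertex Cover}~\cite{Kar72}. Assume that the graph has an edge and more than $k$ vertices, and that $k\ge2$. Let $A$ contain one individual for each vertex and $k$ private individuals for each edge. Add a set $A'$ of $|A|-2k+2$ further individuals, so that $p/2=|A|-k+1$. All weights are $1$. One special issue is opposed exactly by $A$. For each edge there is an issue opposed by its two endpoints, its $k$ private individuals and $|A|-2k-1$ members of $A'$.

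The special issue is lost and all others are open, so $\best(\rr)=1$. The briber thus succeeds exactly by winning all issues. Winning the special issue takes all $k$ bribes inside $A$. Winning the issue of an edge then takes a bribe to an endpoint or to a private individual of that edge. This is possible for all edges at once if and only if there is a vertex cover of size at most $k$.
\end{proof}

\begin{proposition}\label{prop:bri-hard}
If $\Lambda$ is not Krom, then \textsc{Bribery}$(\Lambda)$ is \Sig-hard in every mode, for three individuals, $k=1$ and polynomially bounded weights.
\end{proposition}
\begin{proof}
Take $R$ and $T$ as before. We need a switch that makes it useless to bribe individual 2 or~3. If $\{2,3\}\in T$, use Switch~I of Table~\ref{tab:switch}. Otherwise, permute the colors in $T$ so that $\{1,3\}\notin T$, and use Switch~II.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
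\toprule
& Switch I & Switch II\\
\midrule
first triple & $(g_1,b,f_3)$ & $(g_1,b,f_3)$\\
second triple & $(g_1',f_2,f_3)$ & $(f_1,g_2,f_3)$\\
third triple & $(g_1'',f_2,g_3)$ & $(f_1,f_2,g_3)$\\
\midrule
weights & $f_2:2,\quad f_3:6$ & $f_2:2,\quad f_3:6$\\
& $g_1'':1,\quad g_1,g_1',g_3:5$ & $f_1,g_2,g_3:1,\quad g_1:4$\\
$Z_{\mathrm{old}}$ & $\{f_2\}$ & $\{f_1\}$\\
$Z_{\mathrm{new}}$ & $\{f_2,f_3\}$ & $\{f_2,f_3\}$\\
\midrule
2-exchange & replace $f_2$ by $g_1''$ & replace $f_2$ by $g_3$\\
3-exchange & replace $f_3$ by $g_1$ & replace $f_3$ by $g_1,g_2$\\
\bottomrule
\end{tabular}
\caption{The switches for Proposition~\ref{prop:bri-hard}. Subscripts indicate colors.}
\label{tab:switch}
\end{table}

Both are switches. The set $Z_{\mathrm{old}}$ is the unique lightest set meeting the second and third triples, and $Z_{\mathrm{old}}\cup\{b\}$ is exact. Meeting the first triple without $b$ costs at least $\omega(Z_{\mathrm{old}})+3$. The only label under $Z_{\mathrm{new}}$ that is not a singleton is $\{2,3\}$, in Switch~I.

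Attach the switch to $\Gh$ and apply Lemma~\ref{lem:enc}. Define costs $\gamma$ as follows. Let $\gamma(\sigma_q)=1$ for each port $q$. Let $\gamma(v)=n+1$ for all other vertices of colors 2 and 3 in $\Vh$, and for all switch vertices named with the letter $g$. All other costs are $0$. Give one issue of each block $B_v$ the weight $\gamma(v)$, and give all other issues weight $0$. Let $k=1$ and $r_0=B(\Uh\cup Z_{\mathrm{new}})$, which is rational.

Since $\gamma$ vanishes on $\Uh\cup Z_{\mathrm{new}}$, we have $d(B(x),r_0,w)=\gamma(x)$, and $d(X,r_0,w)\ge\gamma(x)$ whenever $B(x)\subseteq X$. The only sincere outcome is $B(x_{\mathrm{old}})$, and $\gamma(x_{\mathrm{old}})=\gamma(b)=n+1$.

$(\Rightarrow)$ If $\varphi$ is true, bribe individual 1 to report $B(x_S\cup Z_{\mathrm{new}})$, with $S$ from Lemma~\ref{lem:main}(2). This ballot becomes the only outcome, and its cost is $n$. So the bribery is a cautious improvement.

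$(\Leftarrow)$ Suppose that bribing individual $i$ is a superoptimistic improvement. By Lemma~\ref{lem:enc}(3), there is an $i$-stable $T$-cover $x$ with $\gamma(x)\le n$. It omits $b$ and all vertices named with $g$. The first triple forces $f_3\in x$. In Switch~II, the second triple then forces $f_1\notin x$, because $\{1,3\}\notin T$. In both switches, the third triple forces $f_2\in x$.

Each exchange in Table~\ref{tab:switch} now turns $x$ into a lighter $T$-cover, as it leaves only singleton labels in the switch. Therefore $i=1$. The only vertices of colors 2 and 3 that $x\cap\Vh$ can contain are the $\sigma_q$. So $x$ contains the color-1 vertex of every triple of $\Gh$ without a vertex $\sigma_q$. By ($*$), it contains exactly one of $a_q$ and $\sigma_q$ for each port $q$. Thus $x\cap\Vh=x_S$ with $|S|=\gamma(x)\le n$. By Lemma~\ref{lem:main}(3), $\varphi$ is true.
\end{proof}

\section{Control by Adding or Deleting Issues}\label{sec:con}

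A chair selects a set $\I''$ of issues that must include a protected set $\I'$. The constraint is unchanged, so a ballot on $\I''$ is rational if it extends to a model of $\Gamma$. The Kemeny outcomes of the restricted profile are thus the outcomes on $\I''$ defined in Section~\ref{sec:tools}. As noted in~\cite{dH16}, adding issues to $\I'$ and deleting issues from $\I$ lead to the same decision problem. It has a cautious and a brave version.

\probdef{\textsc{Control}$(\Lambda)$}
{Issues $\I$, a $\Lambda$-formula $\Gamma$, a set $\I'\subseteq\I$, a set $L$ of literals over $\I$, and a profile $\rr$.}
{Is there a set $\I''$ with $\I'\subseteq\I''\subseteq\I$, containing the variables of $L$, such that \textbf{every} outcome (cautious version) or \textbf{some} outcome (brave version) on $\I''$ satisfies $L$?}

\subsection{Complexity Results}

\begin{theorem}\label{thm:con}
Let $\Lambda$ be a constraint language, and fix either version of the problem.
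\begin{itemize}
\item If $\Lambda$ is Krom, then \textsc{Control}$(\Lambda)$ is in \textup{P}.
\item Otherwise it is \Sig-complete, even for three individuals and $\I'=\emptyset$.
\end{itemize}
\end{theorem}

Membership in \Sig{} follows by guessing $\I''$ and checking it with an NP oracle~\cite{dH16}. The two propositions below complete the proof.

\begin{proposition}
If $\Lambda$ is Krom, then both versions of \textsc{Control}$(\Lambda)$ are in \textup{P}.
\end{proposition}
\begin{proof}
Projections preserve closure under majority, so Lemma~\ref{lem:krom} applies to every $\I''$. A literal with a strict majority holds in all outcomes. Any other literal fails in the outcome that breaks ties like an individual who rejects it. So cautious control is possible if and only if each literal of $L$ has a strict majority.

Some outcome on $\I''$ satisfies $L$ if and only if $\Gamma$, $L$ and the strict majority literals over $\I''$ are jointly satisfiable. It suffices to test the smallest admissible $\I''$, and this is an instance of 2SAT.
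\end{proof}

\begin{proposition}
If $\Lambda$ is not Krom, then both versions of \textsc{Control}$(\Lambda)$ are \Sig-hard, for three individuals and $\I'=\emptyset$.
\end{proposition}
\begin{proof}
Take $R$ and $T$ as before. We extend $\Gh$, without a switch, by new vertices that all have weight $\omega(\Uh)+1$. Add $g_1,g_2,g_3$, of colors $1,2,3$. For each port $q$, add a vertex $c_q$ whose color is the one in $\{2,3\}$ that $q$ does not have. For each pair $q,q'$ of ports, add the \emph{pair triple} $\{g_1,c_q,c_{q'}\}$. The remaining triples depend on $T$.
\begin{itemize}
\item \emph{Case 1: $T$ lacks some two-element set.} Permute the colors in $T$ so that $\{2,3\}\notin T$. For each port $q$, add a vertex $u_q$ of color 1 and the triple $\{u_q,c_q,q\}$.
\item \emph{Case 2: $T$ contains all two-element sets.} For each port $q$, add the triple $\{a_q,c_q,g_j\}$, where $j$ is the color of $q$.
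\end{itemize}
Apply Lemma~\ref{lem:enc}, and let $\I'=\emptyset$. The set $L$ requires the issues in $B(\Uh)$ to deviate. It requires default values on the anchors, on $B(\Vh\setminus\Uh)$ and on $B(\{g_1,g_2,g_3\})$.

An admissible $\I''$ contains all these issues. Put $\omega'(v)=|B_v\cap\I''|/2$, so that $\omega'=\omega$ on $\Vh$. By Lemma~\ref{lem:enc}(4), the outcomes on $\I''$ are given by the $T$-covers $y$ that minimize $\omega'(y)$. Such an outcome satisfies $L$ if and only if $y\cap\Vh=\Uh$ and $y$ contains no $g_j$. We show that cautious control is possible if $\varphi$ is true, and that $\varphi$ is true if brave control is possible.

$(\Rightarrow)$ Let $\varphi$ be true, and take $S$ from Lemma~\ref{lem:graph}(2). Delete exactly the issues in $B(A)$, where
\[
A=\{c_q:q\in S\}\cup\{u_q:q\notin S\}\ \text{ in Case 1},\qquad A=\{c_q:q\notin S\}\ \text{ in Case 2}.
\]
Then $\Uh\cup A$ is a $T$-cover of $\omega'$-weight $\omega(\Uh)$. So every minimizer $y$ satisfies $y\subseteq\Vh\cup A$ and $\omega(y\cap\Vh)\le\omega(\Uh)$.

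Suppose that $y\cap\Vh\ne\Uh$. By \eqref{eq:weights} and the choice of $S$, we have $y\cap\Vh=\Jh$ for an independent set $J$ that contains some $q\in S$. In Case 1, the pair triple forces $c_q\in y$, so $\{u_q,c_q,q\}$ has label $\{2,3\}\notin T$. In Case 2, we have $a_q\notin J$, so $\{a_q,c_q,g_j\}$ has the empty label. Both are impossible. Hence every outcome satisfies $L$.

$(\Leftarrow)$ Suppose that, for some admissible $\I''$, a minimizer $x$ has $x\cap\Vh=\Uh$ and contains no $g_j$. Let $S=\{q:c_q\in x\}$ in Case 1, and $S=\{q:c_q\notin x\}$ in Case 2. In both cases the pair triples ensure that $|S|\le n$. Assume that $\varphi$ is false, and take $J$ from Lemma~\ref{lem:graph}(3). Obtain $y$ from $x$ by replacing $\Uh$ with $\Jh$ and, in Case 1, removing $u_q$ for all ports $q\in J$.

We check that $y$ is a $T$-cover. The pair triples keep their labels. In Case 1, the triple $\{u_q,c_q,q\}$ keeps its label if $q\notin J$. If $q\in J$, then $q\notin S$, so $y$ meets this triple only in $q$. In Case 2, the set $y$ contains $a_q$ if $q\notin J$, contains $c_q$ if $q\in J$, and omits $g_j$. So the label of $\{a_q,c_q,g_j\}$ has size one or two. Thus $y$ is a $T$-cover, and $\omega'(y)<\omega'(x)$ by \eqref{eq:weights}. This contradicts the choice of $x$, so $\varphi$ is true.
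\end{proof}

\section{Conclusion}\label{sec:end}

For finite Boolean constraint languages, closure under majority separates the cases where manipulation, bribery and control of the Kemeny procedure lie in NP from those where they are \Sig-complete. In particular, the hardness found in~\cite{dH16} does not depend on logical reasoning about the constraint being difficult.

Several questions remain open. Our \Sig-hardness proof for bribery uses issue weights, and our proof for control uses a large set $L$. We have not classified unweighted bribery, control with a single target literal, or the exact variants of manipulation and bribery that are also considered in~\cite{dH16}. It would also be interesting to locate the boundary for each fixed number of individuals above three, and for the other procedures studied in~\cite{CNHJ24}.

\end{document}
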